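\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\fin}{\hfill$\triangleleft$}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Rescaling and norm convergence of finitely many\\
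subspace corrections in arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimisation of the squared distance to a target in a Hilbert space
by corrections along finitely many closed subspaces whose closed span contains the target.
Each subspace is used infinitely often, in an otherwise arbitrary order.
Such iterations are known to converge weakly, but not always in norm.
We prove that they converge in norm whenever the iterate is optimally rescaled infinitely often,
however rarely; no predetermined sequence of scaling factors has this property.
The number of rounds needed to reach a given accuracy is bounded independently of the order and,
for the finite sections of a fixed kernel system with finitely many blocks, of the dimension.
Without rescaling, it can be unbounded.
When every correction is optimised jointly with the scale, a bound involving only the accuracy
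and the size of a decomposition of the target exists if and only if there are at most four subspaces.
We also construct systems of order $N$, with condition number arbitrarily close to one, on which rescaling
lowers the worst-case number of permuted coordinate sweeps needed for a fixed accuracy
from at least a multiple of $\log N$ to a constant.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Many solvers for symmetric positive-semidefinite (SPSD) linear systems minimise
the associated quadratic map along one subspace at a time.
Coordinate descent (CD), block Gauss--Seidel and multiplicative Schwarz methods
are of this type, see \cite{xu}.
Each correction applies an orthogonal projection to the error.
In a Hilbert space, the iterates converge in norm for two subspaces \cite{neumann}.
They do so for any finite number of subspaces if these are visited periodically \cite{halperin}
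or with bounded waiting times \cite{sakai}, or if the sum of every subfamily is closed \cite{bauschke}.
For finitely many arbitrary subspaces visited in an arbitrary order,
Amemiya and Ando \cite{aa} proved weak convergence in 1965, and asked whether norm convergence holds.
Paszkiewicz \cite{pasz} showed that it does not, and three subspaces suffice
for a counterexample \cite{km,kp}.

Zverovich, Hutchings and Gauthier \cite{zhg} recently examined a very cheap addition to CD,
in which the iterate is replaced by its best non-negative multiple.
For gradient-based rules, they show that this can improve the bound on the asymptotic rate.
They ask which problems benefit from the operation, and what happens under randomised rules.

We show that this operation removes the failure of norm convergence.
In the language of projections, the result reads as follows (Corollary~\ref{cor:proj}).
Let $M_1,\dots,M_m$ be closed subspaces of a real Hilbert space. Starting from $z_0$, at each step,
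either project the current point onto one of the $M_j$, or replace it by the point of least norm
on the line joining it to $z_0$. \emph{If each of these $m+1$ operations is used infinitely often,
then the sequence converges in norm to the projection of $z_0$ onto $M_1\cap\dots\cap M_m$.}
There is no condition on the angles between the subspaces, on the order, or on the frequency of the last operation.

The main result, Theorem~\ref{thm:main}, also covers inexact linear solvers and greedy coordinate steps within blocks.
It is uniform in the order, time being counted in \emph{rounds}, that is, periods in which every operation is used.
We complement it in four ways.
\begin{itemize}
\item Neither finitely many optimal rescalings nor predetermined scaling factors
suffice (Theorem~\ref{thm:necessary}).
\item For the $N\times N$ sections of a fixed kernel system with finitely many blocks,
whose right-hand side lies in the associated reproducing kernel Hilbert space (RKHS),
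the number of rounds is bounded independently of $N$.
Without rescaling, its worst-case value can tend to infinity with $N$ (Theorem~\ref{thm:sections}).
\item Suppose that each correction is optimised jointly with the scale, as in \cite{zhg},
and that the starting point is no worse than $0$.
The number of rounds can then be bounded in terms of the accuracy and of the size of a decomposition
of the target if and only if $m\leqslant4$ (Theorem~\ref{thm:threshold}).
\item For single-coordinate sweeps in arbitrarily permuted orders, on a matrix with unit diagonal,
one rescaling per sweep yields an $\CO(1/k)$ bound depending only on the largest eigenvalue and on
the $\ell^1$ norm of the solution. No such bound holds without rescaling,
even for matrices arbitrarily close to the identity (Theorems~\ref{thm:sweep} and \ref{thm:stall}).
\end{itemize}

At an optimally rescaled point, the squared error is a linear function of the error,
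so that weak convergence implies norm convergence. This idea is classical.
It underlies the method of Haugazeau \cite{haugazeau} and its extensions \cite{combettes,bc,madariaga},
as well as the greedy algorithms with free relaxation \cite{temlyakov} and with rescaling \cite{petrova}.
In those works, weak convergence is assumed, or is obtained from bounded waiting times,
from greedy or random selection, or by retaining all the earlier constraints.
The finite-dimensional analysis of scaled CD in \cite{rusu} also relies on conditions on the selection rule.
In an arbitrary order, weak convergence is itself the difficulty:
rescaling is nonlinear, so the theorem of Amemiya and Ando no longer applies.
We borrow their induction on the number of operators,
and combine it with a rigidity property of weak limits of rescaled iterates (Lemma~\ref{lem:rigid}).
To our knowledge, this property and its consequences are new.

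Section~\ref{sec:frame} sets out the definitions, and Section~\ref{sec:stalling} contains the central argument.
Block descents are treated in Section~\ref{sec:block} and permuted sweeps in Section~\ref{sec:sweeps}.
Section~\ref{sec:discussion} discusses the scope of the results. Two proofs are deferred to appendices.

\section{Framework and notations}\label{sec:frame}
Let $\CH$ be a real Hilbert space. We write $\wto$ for weak convergence,
$P_W$ for the orthogonal projection onto a closed subspace $W$, and $[m]=\{1,\dots,m\}$.
We fix closed subspaces $V_1,\dots,V_m$, and set $P_j=P_{V_j}$.
The elements of $\{0,1,\dots,m\}$ are called \emph{letters}; the letter $0$ stands for rescaling.
For a set $I$ of letters, $V_I$ is the closed span of the $V_j$, $j\in I\setminus\{0\}$.

\paragraph{Quadratic and relaxed maps.}
We fix a target $c\in V_{[m]}$ and, as in \cite{zhg}, we set
\[
D(h)=\|c-h\|^2\quad\text{and}\quad R(h)=\min_{s\geqslant0}D(sh),\qquad h\in\CH.
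\]
All our iterates verify $D(h)\leqslant D(0)$, a condition which holds at $0$ and after any optimal rescaling.
It entails $\|h\|\leqslant2\|c\|$ and $\ip{c}{h}\geqslant0$,
so the optimal rescaling of $h$ is $P_{\BR h}c$.
The \emph{defect} $\Delta(h)=\ip{c-h}{h}$ vanishes at optimally rescaled points, and
\begin{equation}\label{eq:identity}
D(h)=\ip{c-h}{c}-\Delta(h),\qquad h\in\CH.
\end{equation}

\paragraph{Matrix setting.}
For an SPSD matrix $\Q\in\BR^{N\times N}$, take for $\CH$ the column space of $\Q$,
with the inner product $\ip{\Q\bx}{\Q\bx'}=\bx^T\Q\bx'$.
For $h=\Q\bx$ and $c=\Q\ba$, we get $D(h)=(\bx-\ba)^T\Q(\bx-\ba)$, also denoted by $D(\bx)$.
A block of coordinates defines the subspace $V_j$ spanned by the corresponding columns.

\paragraph{Steps, paths and rounds.}
A \emph{step} is a pair $(h,h')$ with $D(h')\leqslant D(h)\leqslant D(0)$,
together with a non-empty set $\Lambda$ of letters, its \emph{label}, such that
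\[
h'\in h+V_\Lambda\ \text{ if }0\notin\Lambda,
\qquad\text{and}\qquad
h'\in\BR h+V_\Lambda\ \text{ if }0\in\Lambda.
\]
The three \emph{exact steps} are, for $j\in[m]$,
\begin{itemize}
\item the \emph{correction} $h'=h+P_j(c-h)$, with label $\{j\}$;
\item the \emph{rescaling} $h'=P_{\BR h}c$, with label $\{0\}$;
\item the \emph{joint step} $h'=P_{\BR h+V_j}c$, with label $\{0,j\}$.
\end{itemize}
The joint step minimises $R$ over $\BR h+V_j$;
it is the block form of the line search of \cite[Theorem~3.2]{zhg}.
A \emph{path} is a finite, possibly empty, succession of steps, each starting where the previous one ends.
Its \emph{support} is the union of the labels of its steps.
A \emph{round} is a path with support $\{0,1,\dots,m\}$.

\paragraph{Regular families.}
A sequence of paths $(\pi_n)_{n\in\BN}$ is \emph{stalling} if the following quantities
tend to $0$ as $n\to\infty$ (a maximum over an empty set is $0$):
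\begin{enumerate}[label=(\alph*)]
\item\label{a} the total decrease of $D$ along $\pi_n$;
\item\label{b} for each $w\in\CH$, the maximum of $|\ip{h'-h}{w}|$ over the steps of $\pi_n$;
\item\label{c} for each $j\in[m]$ and $v\in V_j$, the maximum of $|\ip{c-h'}{v}|$
over the steps of $\pi_n$ whose label contains $j$;
\item\label{d} the maximum of $|\Delta(h')|$ over the steps of $\pi_n$ whose label contains $0$.
\end{enumerate}
This property passes to subsequences, and is preserved if each $\pi_n$ is replaced by a subpath.
A family $\CF$ of steps is \emph{regular} if every sequence of paths made of steps from $\CF$
and verifying \ref{a} is stalling.
It suffices to check this for paths of one step, and finite unions of regular families are regular.

\begin{lemma}\label{lem:regular}
The following families of steps are regular.
\begin{enumerate}[label=(\roman*)]
\item The exact steps.
\item The steps $c-h'=T(c-h)$, with label $\{j\}$, where $T$ is a fixed linear operator such that
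$Tr=r$ for $r\in V_j^\perp$, and $\|Tr\|<\|r\|$ for all other $r$.
\item The greedy steps $h'=h+\ip{c-h}{g}g$, with label $\{j\}$, and $h'=P_{\vspan\{h,g\}}c$, with label $\{0,j\}$.
Here $\CG_j$ is a fixed set of unit vectors with closed span $V_j$, and $g\in\CG_j$ verifies
$|\ip{c-h}{g}|\geqslant\frac12\sup_{g'\in\CG_j}|\ip{c-h}{g'}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (iii), $h'-h$ is the orthogonal projection of $c-h$ onto a closed subspace $W$,
which contains $h'$ when $0\in\Lambda$. Hence $c-h'\perp W$ and
\begin{equation}\label{eq:pyth}
\|h'-h\|^2=D(h)-D(h'),
\end{equation}
which gives \ref{b} and \ref{d}. In (i), $W\supseteq V_\Lambda$, which gives \ref{c}.
In (iii), $|\ip{c-h}{g}|\leqslant\|h'-h\|$, so $|\ip{c-h'}{g'}|\leqslant3\|h'-h\|$ for all $g'\in\CG_j$.
Since the iterates are bounded, \ref{c} follows by density.

In (ii), $T$ is a contraction, so $T$ and $T^*$ have the same fixed vectors, and $h'-h=(I-T)(c-h)\in V_j$.
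Let $(r_n)$ be bounded, with $\|r_n\|^2-\|Tr_n\|^2\to0$, that is, $(I-T^*T)^{1/2}r_n\to0$.
If $r_n\wto r$ along a subsequence, then $\|Tr\|=\|r\|$. Thus $r\in V_j^\perp$, and
$Tr_n\wto r$ along this subsequence. This gives \ref{b} and \ref{c}.
\end{proof}

\section{Properties of stalling paths}\label{sec:stalling}
A long path can travel far in norm while barely lowering $D$; the counterexamples of \cite{pasz,km,kp} exploit this.
The next theorem shows that, even with rescalings, such a motion is invisible in the weak topology.

\begin{theorem}\label{thm:stalling}
Let $(\pi_n)$ be a stalling sequence of paths, with $\pi_n$ going from $a_n$ to $b_n$.
\begin{enumerate}[label=(\roman*)]
\item We have $b_n-a_n\wto0$.
\item If every $\pi_n$ is a round, then $D(a_n)\to0$.
\end{enumerate}
\end{theorem}

The proof rests on the following rigidity property.

\begin{lemma}\label{lem:rigid}
Let $V$ be a closed subspace, and let $a_n\wto a$ and $b_n\wto b$, with $c-a\perp V$ and $c-b\perp V$.
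Then $a=b$ in each of the following two cases:
\begin{enumerate}[label=(\roman*)]
\item $b_n\in a_n+V$ for all $n$;
\item $b_n\in\BR a_n+V$ for all $n$, and $\Delta(a_n)$, $\Delta(b_n)$ and $D(a_n)-D(b_n)$ tend to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $P=P_V$. We have $Pa=Pb=Pc$, so we need to show that $y=a-Pa$ and $y'=b-Pb$ coincide.
In case (i), $(I-P)a_n=(I-P)b_n$, and we pass to the weak limit.

In case (ii), there are points $(p_n,q_n)$ on the unit circle such that
$p_n(I-P)a_n+q_n(I-P)b_n=0$. A cluster point $(p,q)$ of this sequence verifies
\begin{equation}\label{eq:dependent}
py+qy'=0,\qquad(p,q)\neq(0,0).
\end{equation}
From \eqref{eq:identity}, we get $\ip{b_n-a_n}{c}=D(a_n)-D(b_n)+\Delta(a_n)-\Delta(b_n)\to0$.
Therefore $\ip{y}{c}=\ip{y'}{c}$; denote this number by $\gamma$.

Since $\|a_n\|^2=\ip{a_n}{c}-\Delta(a_n)$, weak lower semicontinuity gives $\|a\|^2\leqslant\ip{a}{c}$.
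Subtracting $\|Pc\|^2$ from both sides, we obtain $\|y\|^2\leqslant\gamma$.
In the same way, $\|y'\|^2\leqslant\gamma$. If $\gamma=0$, then $y=y'=0$.
If $\gamma>0$, the inner product of \eqref{eq:dependent} with $c$ gives $p+q=0$, and so $y=y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stalling}]
We first record a consequence of \eqref{eq:identity} and \ref{a}.
If $u_n$ and $u_n'$ are iterates of $\pi_n$, then
\begin{equation}\label{eq:transfer}
u_n-u_n'\wto0\quad\text{implies}\quad\Delta(u_n)-\Delta(u_n')\to0.
\end{equation}

We prove (i) by induction on $p$, for the stalling sequences whose supports have at most $p$ letters.
For $p=0$, the paths are empty. Let $p\geqslant1$.
It suffices to show that every subsequence has a further subsequence along which $b_n-a_n\wto0$.
We may thus assume that all the paths have the same support $I$, and that $a_n\wto a$ and $b_n\wto b$.

Fix $j\in I$. Let $u_n$ and $u_n'$ be the outputs of the first and of the last step of $\pi_n$ whose label contains $j$.
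The subpath preceding the first of these steps, and the subpath following the last one,
have supports in $I\setminus\{j\}$. The induction hypothesis and \ref{b} give
\[
u_n-a_n\wto0\quad\text{and}\quad b_n-u_n'\wto0.
\]
If $j\neq0$, then \ref{c} yields $c-a\perp V_j$ and $c-b\perp V_j$.
If $j=0$, then \ref{d} and \eqref{eq:transfer} yield $\Delta(a_n)\to0$ and $\Delta(b_n)\to0$.

As this holds for every $j\in I$, both $c-a$ and $c-b$ are orthogonal to $V_I$.
By the definition of a step, $b_n\in a_n+V_I$ if $0\notin I$, and $b_n\in\BR a_n+V_I$ if $0\in I$.
Lemma~\ref{lem:rigid} gives $a=b$, which proves (i).

For (ii), fix a letter $j$, and define $u_n$ as above, now along the whole sequence.
Assertion (i), applied to initial subpaths, gives $u_n-a_n\wto0$.
For $j\in[m]$, we deduce from \ref{c} that $\ip{c-a_n}{v}\to0$ for all $v\in V_j$.
Since $(a_n)$ is bounded, this extends to all $v\in V_{[m]}$, and in particular to $v=c$.
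For $j=0$, we deduce from \ref{d} and \eqref{eq:transfer} that $\Delta(a_n)\to0$.
By \eqref{eq:identity}, $D(a_n)\to0$.
\end{proof}

\section{Block descent with arbitrary rules}\label{sec:block}
An infinite sequence of indices in $[m]$ is a \emph{fair order} if it takes each value infinitely often.

\subsection{Preliminaries: minimisation without rescaling}
A correction along $V_j$ projects the error $c-h$ onto $M_j=V_j^\perp$.
By \cite{aa}, corrections applied from $0$ in a fair order converge weakly to $c$.
Our negative results for block descents use the following two statements,
which are Theorem~3.5 and a consequence of Lemma~2.3 of \cite{kp}.

\begin{theorem}[Kopeck\'a and Paszkiewicz]\label{thm:kp}
In every infinite-dimensional Hilbert space, the following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item There are closed subspaces $M_1,M_2,M_3$ such that, for every $z\neq0$, some sequence
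$P_{M_{j_k}}\cdots P_{M_{j_1}}z$, $k\in\BN$, does not converge in norm.
\item For orthonormal vectors $u$ and $v$, and $\eta>0$, there are three closed subspaces and a finite product $\Psi$
of the projections onto them such that $\|\Psi u-v\|\leqslant\eta$.
\end{enumerate}
\end{theorem}

In (i), the $M_j$ intersect only at $0$, so the $V_j=M_j^\perp$ have a dense sum.
Products of two projections converge in norm \cite{neumann}, so the $M_j$ are distinct and the order $(j_k)$ is fair.
The norms of the iterates decrease to a positive limit. We call such an order \emph{bad for $z$}.

\subsection{Minimisation with rescaling}

\begin{theorem}\label{thm:main}
Let $V_1,\dots,V_m$ be closed subspaces whose closed span contains $c$, and let $\CF$ be a regular family of steps.
For every $\varepsilon>0$, there exists $K\in\BN$ such that every succession of $K$ rounds
made of steps from $\CF$ ends at a point $h$ with $D(h)\leqslant\varepsilon$.

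In particular, if every letter $0,1,\dots,m$ occurs in infinitely many labels of an infinite succession
of steps from $\CF$, then the iterates converge to $c$ in norm.
\end{theorem}

\begin{proof}
There exists $\delta>0$ such that every round starting with $D>\varepsilon$ lowers $D$ by at least $\delta$.
Indeed, by regularity, we could otherwise form a stalling sequence of such rounds,
contradicting Theorem~\ref{thm:stalling}-(ii).
Since $D$ is non-increasing and at most $\|c\|^2$, any $K>\|c\|^2/\delta$ is suitable.
An infinite succession in which every letter recurs infinitely often can be cut into infinitely many rounds.
\end{proof}

\begin{corollary}\label{cor:proj}
Let $M_1,\dots,M_m$ be closed subspaces of $\CH$ with intersection $M$, and let $z_0\in\CH$.
For $k\geqslant0$, let $z_{k+1}$ be either $P_{M_j}z_k$ for some $j\in[m]$,
or the element of least norm of $z_0+\BR(z_k-z_0)$.
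If each of these $m+1$ operations is used infinitely often, then $\|z_k-P_Mz_0\|\to0$.
\end{corollary}

\begin{proof}
Set $V_j=M_j^\perp$, so that $V_{[m]}=M^\perp$, and set $c=z_0-P_Mz_0$ and $h^{(k)}=z_0-z_k$.
By induction, $h^{(k)}\in M^\perp$. Since $P_jz_k=P_j(c-h^{(k)})$, the projection onto $M_j$ is the correction along $V_j$.
Since $\|z_0-sh^{(k)}\|^2=\|P_Mz_0\|^2+D(sh^{(k)})$, the last operation is the rescaling.
Lemma~\ref{lem:regular} and Theorem~\ref{thm:main} give $h^{(k)}\to c$.
\end{proof}

\begin{remark}[Randomised rules]
The number $K$ does not depend on the order, on the lengths of the rounds or on the starting point.
Theorem~\ref{thm:main} therefore applies to any random rule under which, almost surely, every letter recurs infinitely often.
It gives $D\to0$ almost surely and, by dominated convergence, in mean.
No independence, stationarity or lower bound on the selection probabilities is needed. \fin
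\end{remark}

The rescalings must be infinitely many, and they cannot be replaced by factors fixed in advance,
such as those of Halpern's iteration \cite{halpern}.

\begin{theorem}\label{thm:necessary}
Starting from $0$, let the $k$-th correction be followed either
\begin{enumerate}[label=(\roman*)]
\item by an optimal rescaling when $k$ belongs to a given finite set, or
\item by a multiplication by $s_k$, for a given real sequence $(s_k)_{k\in\BN}$.
\end{enumerate}
In each case, there are three closed subspaces, a target $c$ in their closed span and a fair order
for which the iterates do not converge to $c$ in norm.
\end{theorem}

\begin{proof}
For (i), take $V_j=M_j^\perp$ from Theorem~\ref{thm:kp}-(i), and $c\notin V_1$.
Use the index $1$ at least once, and until the last rescaling has occurred.
The iterate is then $P_1c$, and we continue with an order which is bad for $c-P_1c$.

For (ii), suppose first that $|s_k\cdots s_l-1|>1/2$ for pairs $l\geqslant k$ with $k$ arbitrarily large.
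Choose infinitely many such intervals $[k,l]$, separated by gaps of at least three steps.
In $\BR^2$, take a unit vector $c$, $V_1=c^\perp$ and $V_2=V_3=\BR c$.
On each interval, use the index $2$ once and then the index $1$; in each gap, use all three indices.
The iterate after step $l$ is $s_k\cdots s_l\,c$, so the iterates do not converge to $c$.

Otherwise, there exists $k_0$ such that $s_k\cdots s_l\geqslant1/2$ for all $l\geqslant k\geqslant k_0$.
Take the subspaces used for (i), and $c$ such that $P_1c\neq P_2c$.
Consider two runs, whose first $k_0$ indices are all equal to $1$ and to $2$, respectively.
After step $k_0$, they differ by $z=s_{k_0}(P_1c-P_2c)\neq0$. Continue both with an order which is bad for $z$.
After step $l$, their difference is $s_{k_0+1}\cdots s_l$ times the corresponding product of projections applied to $z$.
It stays away from $0$, so one of the two runs does not converge to $c$.
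\end{proof}

\subsection{Dimension-independent acceleration}
Let $\Q=(\Q_{i,l})_{i,l\in\BN}$ be an infinite matrix whose leading $N\times N$ sections $\Q_N$ are SPSD.
Let $\CH$ be its RKHS, in which the columns $g_i$ of $\Q$ have a dense span, and let $c\in\CH$.
Partition $\BN$ into $m$ blocks. We denote by $D_N$ the quadratic map, with minimum $0$,
of the system $\Q_N\bx=(c_i)_{i\in[N]}$, and we restrict the blocks to $[N]$.

\begin{theorem}\label{thm:sections}
In this setting, the following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\varepsilon>0$, there exists $K$ such that, for all $N$,
every succession of $K$ rounds of exact steps for $D_N$ ends with $D_N\leqslant\varepsilon$.
\item There are $\Q$, $c$, a partition into three blocks and $\varepsilon_0>0$ with the following property.
For every $K$ and all sufficiently large $N$, some path of corrections starting from $0$,
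made of $K$ segments each using all three blocks, ends with $D_N\geqslant\varepsilon_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V_j$ be the closed span of the $g_i$ of block $j$, and $V_j^N$ the span of those with $i\leqslant N$.
For $h=\sum_{i\leqslant N}x_ig_i$, we have $D(h)=D_N(\bx)+d_N^2$,
where $d_N=\dist(c,\vspan\{g_1,\dots,g_N\})$ tends to $0$.

As in the proof of Theorem~\ref{thm:main}, if (i) fails, there are rounds $\pi_n$ for $D_{N_n}$
which start with $D_{N_n}>\varepsilon$ and whose total decrease tends to $0$.
If $N_n$ takes some value infinitely often, this contradicts Theorem~\ref{thm:stalling}-(ii) for that section.
Otherwise, $N_n\to\infty$, and we regard the $\pi_n$ as rounds in $\CH$.
Conditions \ref{b} and \ref{d} hold as in Lemma~\ref{lem:regular}.
After a step whose label contains $j\neq0$, we have $c-h'\perp V_j^{N_n}$, and so
\[
|\ip{c-h'}{v}|\leqslant\|c\|\dist(v,V_j^{N_n})\to0,\qquad v\in V_j.
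\]
The sequence is thus stalling. As $D\geqslant D_{N_n}$, this again contradicts Theorem~\ref{thm:stalling}-(ii).

For (ii), take $V_j=M_j^\perp$ from Theorem~\ref{thm:kp}-(i) in a separable space, and $c\neq0$.
List the elements of orthonormal bases of the three $V_j$ as $(g_i)_{i\in\BN}$, and let $\Q$ be their Gram matrix.
The map $h\mapsto(\ip{h}{g_i})_{i\in\BN}$ identifies the space with the RKHS of $\Q$.
Along an order which is bad for $c$, the map $D$ stays above some $2\varepsilon_0>0$.
Fix an initial part of this order made of $K$ segments as in the statement.
Since $P_{V_j^N}\to P_j$ strongly, the corresponding final iterate for $D_N$ converges to the one for $D$.
We conclude from $d_N\to0$.
\end{proof}

\subsection{Explicit bounds}
The number $K$ in Theorem~\ref{thm:main} depends on the subspaces.
For joint steps, we now determine when it depends on them only through a decomposition of the target.

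\begin{theorem}\label{thm:threshold}
Assume that $\|c\|=1$ and $c=v_1+\dots+v_m$, with $v_j\in V_j$, and set $B=\sum_j\|v_j\|$.
Consider paths of joint steps, from any starting point such that $D(h)\leqslant D(0)$.
There is an absolute constant $C$ for which the following assertions hold, with $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $m\leqslant3$, then $D\leqslant\varepsilon$ after at most $CB^2/\varepsilon$ rounds.
\item If $m=4$, then $D\leqslant\varepsilon$ after at most $CB^4/\varepsilon^3$ rounds.
\item If $m\geqslant5$, then for every $K$ there are an instance with $B\leqslant2$, a starting point,
and $K$ successive rounds along which $D\geqslant1/3$.
\end{enumerate}
\end{theorem}

Assertion (ii) uses the following lemma, which is proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:two}
Assume that $\|c\|=1$. Let $h_0,\dots,h_n$ be the outputs of consecutive joint steps which alternate between two subspaces.
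Then $\|h_n-h_0\|\leqslant C_0\big(D(h_0)-D(h_n)\big)^{1/4}$, with $C_0$ an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $m\leqslant4$. Set $p=2$ if $m\leqslant3$, and $p=4$ if $m=4$.
Consider a round with total decrease $\delta\leqslant1$.
A joint step which repeats the index of the previous step does not move the iterate, so we delete such steps.
Take a shortest subpath using all the $m$ indices. Its first and last indices each occur only once in it.
If $m\leqslant3$, it therefore has $m$ steps. If $m=4$, its inner steps alternate between two subspaces.
By \eqref{eq:pyth} and Lemma~\ref{lem:two}, the outputs of this subpath
are within $C_1\delta^{1/p}$ of one another, with $C_1\geqslant1$ absolute.

For each $j$, one of these outputs, say $h_j$, verifies $c-h_j\perp V_j$.
Since $\Delta(h_1)=0$, identity \eqref{eq:identity} gives
\[
D(h_1)=\sum_{j}\ip{c-h_1}{v_j}=\sum_{j}\ip{h_j-h_1}{v_j}\leqslant C_1B\delta^{1/p}.
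\]
A round ending with $D>\varepsilon$ thus has $\delta\geqslant(\varepsilon/(C_1B))^p$.
Going from $D\leqslant2\varepsilon$ to $D\leqslant\varepsilon$ takes at most $1+(C_1B)^p\varepsilon^{1-p}$ rounds.
As $B\geqslant1$, summing over the levels $\varepsilon,2\varepsilon,4\varepsilon,\dots$ below $1$ proves (i) and (ii).

For (iii), it suffices to treat $m=5$, since further subspaces can be taken equal to $\{0\}$.
Let $\CH_0=c^\perp$ be infinite-dimensional, and let $u,v\in\CH_0$ be orthonormal.
The map $h(w)=(c+w)/(1+\|w\|^2)$ is a homeomorphism from $\CH_0$ onto $\{h\neq0\,|\,\Delta(h)=0\}$,
and $D(h(u))=1/2$.

Apply Theorem~\ref{thm:kp}-(ii) in $\CH_0$, obtaining $M_1,M_2,M_3$ and $\Psi$.
We may assume that the three projections occur in $\Psi$, since an unused subspace can be replaced by $\CH_0$.
The reversed product $\Psi^*$ verifies $\|\Psi^*v-u\|^2\leqslant2-2\ip{v}{\Psi u}\leqslant2\eta$.
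For $j\leqslant3$, let $V_j$ be the orthogonal complement of $M_j$ in $\CH_0$.
Then $\BR h(w)+V_j$ is the orthogonal sum of $\BR(c+P_{M_j}w)$ and $V_j$, and $c\perp V_j$.
The joint step along $V_j$ therefore maps $h(w)$ to $h(P_{M_j}w)$.

Set $v_4=(c+u-v)/2$ and $v_5=(c-u+v)/2$, and let $V_4=\BR v_4$ and $V_5=\BR v_5$.
Then $c=v_4+v_5$ and $B=\sqrt3$.
The error $c-h(u)=(c-u)/2$ is orthogonal to $v_4$, so the joint step along $V_4$ fixes $h(u)$.
This step is continuous at $h(u)$, because $h(u)$ and $v_4$ are not collinear.
The same holds for $V_5$ at $h(v)$.

Start from $h(u)$, and repeat $K$ times the round formed by the indices of $\Psi$, the index $5$,
the indices of $\Psi^*$, and the index $4$.
The maps $\Psi$ and $\Psi^*$ are contractions, and the steps along $V_4$ and $V_5$ do not depend on $\eta$.
For fixed $K$, the final iterate thus tends to $h(u)$ as $\eta\to0$, and it verifies $D\geqslant1/3$ for small $\eta$.
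\end{proof}

\section{Coordinate descent with permuted sweeps}\label{sec:sweeps}
We now consider single coordinates, so that the number of subspaces grows with $N$.
Let $\Q\in\BR^{N\times N}$ be SPSD with unit diagonal, and let $c=\Q\ba\neq0$.
A \emph{sweep} consists of one exact line search for $D$ along each coordinate,
in an order which may change from one sweep to the next.
Identity \eqref{eq:identity} leads to the recursion familiar from greedy approximation, see \cite{petrova}.

\begin{theorem}\label{thm:sweep}
Set $\bx^{(0)}=0$, and obtain $\bx^{(k+1)}$ from $\bx^{(k)}$ by any sweep followed by an optimal rescaling. Then
\[
D(\bx^{(k)})\leqslant\lambda_{\max}(\Q)\|\ba\|_{\ell^1}^2/(k+1),\qquad k\geqslant0.
\]
\end{theorem}

\begin{proof}
Set $D_k=D(\bx^{(k)})$, $r=c-\Q\bx^{(k)}$ and $B^2=\lambda_{\max}(\Q)\|\ba\|_{\ell^1}^2$.
Let $t\in\BR^N$ collect the step sizes of the next sweep, which lowers $D$ by $\|t\|_{\ell^2}^2$.
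The $i$-th residual vanishes when coordinate $i$ has just been updated.
Hence $r_i=\sum_l\Q_{i,l}t_l$, the sum running over the coordinates visited up to and including $i$.
As $[\Q^2]_{i,i}\leqslant\lambda_{\max}(\Q)$, identity \eqref{eq:identity} gives $D_k=\ba^Tr\leqslant B\|t\|_{\ell^2}$.
We obtain $0\leqslant D_{k+1}\leqslant D_k-D_k^2/B^2$.
Thus $D_0\leqslant B^2$, and $1/D_{k+1}\geqslant1/D_k+1/B^2$ as long as $D_{k+1}>0$.
\end{proof}

Without rescaling, no bound tending to $0$ with $k$ can depend only on the extreme eigenvalues of $\Q$ and on $\|\ba\|_{\ell^1}$.

\begin{theorem}\label{thm:stall}
For every $\varepsilon\in(0,1)$, there are an infinite symmetric matrix $\Q$ with unit diagonal,
a finitely supported vector $\ba$ with $\ba^T\Q\ba=1$, and a constant $a>0$, such that
\begin{enumerate}[label=(\roman*)]
\item the eigenvalues of every section $\Q_N$ lie in $[1-\varepsilon,1+\varepsilon]$;
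\item for infinitely many $N$, some succession of at least $a\log N$ sweeps for the system $\Q_N\bx=\Q_N\ba$,
started from $0$ and without rescaling, ends with $D\geqslant1-\varepsilon$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:stall}.

\begin{remark}[Nature of the gain]
On these systems, Theorem~\ref{thm:sweep} reaches any fixed accuracy in a number of sweeps independent of $N$.
For large $N$, the right-hand side has zero entries, so the acceleration term $\mathfrak{a}_\infty$
of \cite[Theorem~4.3]{zhg} equals $1$, and that asymptotic bound does not detect the gain.
A logarithmic loss for Gauss--Seidel-type sweeps on Toeplitz matrices was found by Oswald \cite{oswald}.
His result concerns the worst-case asymptotic rate. The comparison with Theorem~\ref{thm:sweep} requires
the loss to occur for one fixed, finitely supported solution. \fin
\end{remark}

\section{Discussion}\label{sec:discussion}
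For quadratic maps and finitely many blocks, optimal rescaling makes norm convergence hold under every fair rule,
at the cost of two inner products and a scalar multiplication per rescaling.
In finite dimension, this gives bounds which do not deteriorate with the size of the section,
whereas the worst-case cost of the unscaled iteration can grow without bound.
These are comparisons of worst cases over the orders; they do not say that rescaling is faster in every single run.

For $m\geqslant5$, our bound on the number of rounds is not explicit.
By Theorem~\ref{thm:threshold}-(iii), an explicit one would have to involve more than a decomposition of the target.
We do not know whether the exponent $3$ in Theorem~\ref{thm:threshold}-(ii) can be lowered to $1$.
Finally, the proof of Theorem~\ref{thm:main} uses the finiteness of the set of letters and the linearity of the subspaces.
It does not cover infinitely many blocks or convex constraints.

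\appendix
\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
\begin{proof}
Call the two subspaces $V_1$ and $V_2$. Set $r_t=c-h_t$, $\ell_t=\|h_t-h_{t-1}\|$ and $\delta=D(h_0)-D(h_n)$.
By \eqref{eq:pyth}, $\sum_t\ell_t^2=\delta\leqslant1$, and we may assume that $\delta>0$.
All the $h_t$ have zero defect, so $\|h_t\|^2+\|r_t\|^2=1$, and
\begin{equation}\label{eq:A1}
\|h_u-h_t\|^2=2\ip{r_t}{h_u}+\|h_t\|^2-\|h_u\|^2\leqslant2\ip{r_t}{h_u}+\delta.
\end{equation}
Each of the two subspaces is orthogonal to $r_{t-1}$ or to $r_t$, so
\begin{equation}\label{eq:A2}
\max\{|\ip{r_{t-1}}{v}|,|\ip{r_t}{v}|\}\leqslant\ell_t\|v\|,\qquad v\in V_1\cup V_2,\ t\in[n].
\end{equation}
If some $h_u$ is within $2\sqrt\delta$ of $V_1$ or $V_2$, then \eqref{eq:A2} gives
$\ip{r_t}{h_u}\leqslant3\sqrt\delta$ for all $t$, and the result follows from \eqref{eq:A1}.

Assume now that there is no such $u$. Write $h_t=\sigma_th_{t-1}+v_t$, with $v_t$ in the subspace $V_j$ used at step $t$.
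Since $|\sigma_t-1|\dist(h_{t-1},V_j)\leqslant\ell_t$, we have
\[
|\sigma_t-1|\leqslant\frac{\ell_t}{2\sqrt\delta}\leqslant\frac12
\quad\text{and}\quad
\|v_t\|\leqslant\ell_t+|\sigma_t-1|\leqslant\frac{2\ell_t}{\sqrt\delta}.
\]
With $\rho_0=1$ and $\rho_t=\sigma_1\cdots\sigma_t>0$, we get $h_t/\rho_t-h_{t-1}/\rho_{t-1}=v_t/\rho_t$.

Call an interval $J=\{s,\dots,s'\}$, $s<s'$, \emph{tame} if $\rho_u/\rho_{u'}\leqslant12$ for all $u,u'\in J$.
Let $t_J$ minimise $\ell_t$ over $s<t\leqslant s'$.
If $J$ is tame, $u,u'\in J$, and $t\in[n]$ verifies $\ell_t\leqslant\ell_{t_J}$, then \eqref{eq:A2} gives
\begin{equation}\label{eq:A3}
\big|\ip{r_t}{h_u-(\rho_u/\rho_{u'})h_{u'}}\big|
\leqslant12\,\ell_t\sum_{s<i\leqslant s'}\|v_i\|
\leqslant\frac{24}{\sqrt\delta}\sum_{s<i\leqslant s'}\ell_i^2\leqslant24\sqrt\delta.
\end{equation}
Taking $t=u'=t_J$ and using \eqref{eq:A1}, we obtain
\begin{equation}\label{eq:A4}
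|\ip{r_{t_J}}{h_u}|\leqslant24\sqrt\delta\quad\text{and}\quad\|h_u-h_{t_J}\|\leqslant7\delta^{1/4},\qquad u\in J.
\end{equation}
This proves the lemma if $\{0,\dots,n\}$ is tame.

Otherwise, there is a first index $t$ with $\rho_t\notin(1/2,2)$, and a last index $t$ with $\rho_t/\rho_n\notin(1/2,2)$.
They delimit an initial and a final interval. Both are tame, because $\sigma_t\in[1/2,3/2]$,
and in each of them the values of $\rho$ at the two ends differ by a factor of at least $2$.
Name these intervals $J$ and $J'$ so that $\ell_{t_{J'}}\leqslant\ell_{t_J}$.
Let $u$ and $u'$ be the ends of $J$, with $\lambda=\rho_u/\rho_{u'}\leqslant1/2$.
Set $t=t_{J'}$ and $d=\|h_t-h_{u'}\|$. By \eqref{eq:A3} and \eqref{eq:A4},
\begin{align*}
(1-\lambda)\ip{r_t}{h_{u'}}
&=\ip{r_t}{h_u-\lambda h_{u'}}+\ip{r_{t_J}}{h_{u'}-h_u}+\ip{h_{t_J}-h_t}{h_{u'}-h_u}\\
&\leqslant72\sqrt\delta+14\delta^{1/4}(d+7\delta^{1/4}).
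\end{align*}
Inequality \eqref{eq:A1} then gives $d^2\leqslant56\,d\,\delta^{1/4}+681\sqrt\delta$, and so $d\leqslant67\delta^{1/4}$.
One of the indices $0$ and $n$ lies in $J$, and the other in $J'$. The result follows from \eqref{eq:A4}.
\end{proof}

\section{Proof of Theorem~\ref{thm:stall}}\label{app:stall}
We first build a block on which a sweep turns the phase of one vector, with a loss of second order in the angle.
The use of a symbol with a jump is suggested by \cite{oswald},
and the representation by powers of $t$ in a weighted space on the circle follows \cite{kwapien}.
We then chain such blocks, so that the error is passed from each block to the next.

\begin{lemma}\label{lem:gadget}
Fix $\kappa\in(0,1)$. For every sufficiently small $\tau>0$, there is a complex Hilbert space $E$ of dimension $n$,
with $\log n=\CO(1/\tau)$, which has the following properties.
It has a basis of unit vectors $g_0,\dots,g_{n-1}$ whose Gram matrix has its eigenvalues in $[1-\kappa,1+\kappa]$.
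With $\Pi_l$ the projection onto $g_l^\perp$, there are a unit vector $\xi$ and $\theta\in[\tau/2,\tau]$ such that
\[
\Pi_0\Pi_1\cdots\Pi_{n-1}\xi=e^{w}\xi,\qquad w=\mathrm{i}\theta+\CO(\theta^2).
\]
The implied constants depend only on $\kappa$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of the $n$-th roots of unity, and set $\mu(t)=1+\kappa\sign(\operatorname{Im}t)$, which has mean $1$ on $\Omega$.
Let $E$ be the space of functions on $\Omega$, with the inner product $\frac1n\sum_t\mu(t)\varphi(t)\overline{\psi(t)}$.
The functions $g_l(t)=t^l$ have unit norm. They are orthonormal when $\mu$ is replaced by $1$, which gives the bounds on the eigenvalues.

Suppose that $z\notin\Omega$ verifies
\begin{equation}\label{eq:root}
\sum_{t\in\Omega}\frac{\mu(t)}{t-z}=0.
\end{equation}
Then $\varphi_l(t)=t^l/(t-z)$ is orthogonal to $g_l$, and $\varphi_{l+1}=z\varphi_l+g_l$.
Hence $\Pi_l\varphi_{l+1}=z\varphi_l$. Since $\varphi_n=\varphi_0$,
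the function $\varphi_0$ is an eigenvector of $\Pi_0\cdots\Pi_{n-1}$, with eigenvalue $z^n$.

To solve \eqref{eq:root}, set $G(z)=\frac1n\sum_{t\neq1}\sign(\operatorname{Im}t)\,z/(t-z)$.
As $\frac1n\sum_tz/(t-z)=z^n/(1-z^n)$, it suffices to find $z$ such that $z^{-n}=1-1/(\kappa G(z))$. We have
\[
G(1)=-\mathrm{i}L_n,\quad\text{with}\quad L_n=\frac1{2n}\sum_{k=1}^{n-1}|\cot(\pi k/n)|\sim\frac{\log n}{\pi}.
\]
Let $z=e^{w/n}$ with $|w|\leqslant1/2$, so that $|z-1|\leqslant1/n$.
For $t=e^{2\pi\mathrm{i}k/n}$, with $0<|k|\leqslant n/2$, we have $|t-1|\geqslant4|k|/n$ and $|t-z|\geqslant3|k|/n$. Thus
\[
|G(z)-G(1)|\leqslant\frac1n\sum_{t\neq1}\frac{|z-1|}{|t-z|\,|t-1|}\leqslant\sum_{k\neq0}\frac1{12k^2}\leqslant1.
\]
Set $\theta=1/(\kappa L_n)$. For large $n$, the map $w\mapsto-\log\big(1-1/(\kappa G(e^{w/n}))\big)$
is continuous on the disc $|w|\leqslant1/2$, and is uniformly of the form $\mathrm{i}\theta+\CO(\theta^2)$.
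By Brouwer's theorem, it has a fixed point $w$. Then $z^n=e^w\neq1$, and $z$ solves \eqref{eq:root}.
Finally, $\theta\sim\pi/(\kappa\log n)$, so for small $\tau$ we can choose $n$ such that $\theta\in[\tau/2,\tau]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
Choose $\kappa$ small and an odd integer $q$ large enough that, with $\beta=\sin(\pi/(2q))<1/2$,
both $(1-\kappa)(1-2\beta)$ and $(1+\kappa)(1+2\beta)$ lie in $[1-\varepsilon,1+\varepsilon]$.
Let $\tau>0$ be small. For $l\in\BN$, apply Lemma~\ref{lem:gadget} with $\tau_l=2^{-l}\tau$,
obtaining $E_l$, $n_l$, $\xi_l$, $\theta_l$ and $w_l$. Below, the implied constants depend only on $\kappa$ and $q$.

\emph{The matrix.} Embed the $E_l$ isometrically in one complex Hilbert space as follows.
The $\xi_l$ verify $\ip{\xi_l}{\xi_{l+1}}=\beta$ and are otherwise orthogonal, which is possible because $\beta<1/2$.
The spaces $E_l\ominus\mathbb{C}\xi_l$ are orthogonal to one another and to all the $\xi_k$.
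For finitely many $y_l\in E_l$, with $a_l=\ip{y_l}{\xi_l}$, we then have
\[
\Big|\,\Big\|\sum_ly_l\Big\|^2-\sum_l\|y_l\|^2\Big|
=2\beta\Big|\operatorname{Re}\sum_la_l\overline{a_{l+1}}\Big|\leqslant2\beta\sum_l\|y_l\|^2.
\]
Regard the space as a real one, and list, block after block, the vectors $g$ and $\mathrm{i}g$ for each basis vector $g$ of each $E_l$.
Their real Gram matrix $\Q$ has unit diagonal and verifies (i).
Let $\ba$ be the coefficient vector of $\xi_1$, which is supported on the first block.
Fix $M\geqslant2$, and set $N=2(n_1+\dots+n_M)$. The initial error is $\xi_1$.

Line searches along $g$ and then $\mathrm{i}g$ project the error onto the complex orthogonal complement of $g$.
Visiting the coordinates of block $l$ in the order of Lemma~\ref{lem:gadget} thus applies a linear contraction $T_l$ to the error.
For $y$ in the complex span of the $\xi_k$, the vector $y-\ip{y}{\xi_l}\xi_l$ is orthogonal to $E_l$, so
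\begin{equation}\label{eq:B1}
T_ly=y+(e^{w_l}-1)\ip{y}{\xi_l}\xi_l
\quad\text{and}\quad
\|y\|^2-\|T_ly\|^2=\CO(\tau_l^2)\|y\|^2.
\end{equation}

\emph{Reflections.} Fix $p<M$ and $k\in\{p,p+1\}$.
Let $X_p$ be the unit ball of the complex span of $\xi_p$ and $\xi_{p+1}$; it is invariant under $T_k$.
Let $A$ be the product of the $T_l$, $l\in[M]\setminus\{k\}$, applied in increasing order of $l$, and set $S=A^*A$.
The adjoint $A^*$ is obtained by visiting the same coordinates in reverse order.
Hence $AT_k$ and $T_kA^*$ are sweeps, and their composition is $T_kST_k$.

For $y\in X_p$, the blocks $l\leqslant p-2$ leave $y$ unchanged, and \eqref{eq:B1} gives $\|y\|^2-\|Ay\|^2=\CO(\tau_p^2)$.
Since $0\preceq S\preceq I$, the map $(f,f')\mapsto S^{1/2}f+(I-S)^{1/2}f'$ is a contraction. For every vector $r$, we get
\[
\|Sr-y\|^2=\|S(r-y)-(I-S)y\|^2\leqslant\|r-y\|^2+\ip{(I-S)y}{y}\leqslant\|r-y\|^2+\CO(\tau_p^2).
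\]
Applying this to $T_kr$ and $T_ky$, and iterating, we obtain
$\|(T_kST_k)^ty-T_k^{2t}y\|^2=\CO(t\tau_p^2)$ for $t\in\BN$.
Take $t=\lceil\pi/(2\theta_k)\rceil=\CO(1/\tau_p)$, so that $e^{2tw_k}=-1+\CO(\tau_p)$.
With the reflection $U_ky=y-2\ip{y}{\xi_k}\xi_k$, we conclude that
\begin{equation}\label{eq:B2}
\|(T_kST_k)^ty-U_ky\|=\CO(\sqrt{\tau_p}),\qquad y\in X_p.
\end{equation}

\emph{Transport of the error.} The angle between $\xi_p$ and $\xi_{p+1}$ is $\gamma=\pi(q-1)/(2q)$,
and $U_{p+1}U_p$ is the rotation by $2\gamma$ of their real span.
As $q\gamma$ is a multiple of $\pi$, we have $(U_{p+1}U_p)^{(q+1)/2}\xi_p=\pm\xi_{p+1}$.
For $p=1,\dots,M-1$ in turn, replace each of these $q+1$ reflections by the sweeps in \eqref{eq:B2}.
Sweeps are linear contractions, so the deviations add up.
The final error is therefore within $\sum_p\CO(\sqrt{\tau_p})=\CO(\sqrt\tau)$ of $\pm\xi_M$.
For $\tau$ small enough, independently of $M$, its squared norm is at least $1-\varepsilon$.

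The number of sweeps used is at least $\pi/\theta_M\geqslant\pi/\tau_M$.
On the other hand, $\log N\leqslant\log(2M)+\max_{l\leqslant M}\log n_l=\CO(1/\tau_M)$. This proves (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{aa} I.~Amemiya and T.~Ando. Convergence of random products of contractions in Hilbert space.
\emph{Acta Sci. Math. (Szeged)}, 26:239--244, 1965.
\bibitem{bauschke} H.~H. Bauschke. A norm convergence result on random products of relaxed projections in Hilbert space.
\emph{Trans. Amer. Math. Soc.}, 347:1365--1373, 1995.
\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces.
\emph{Math. Oper. Res.}, 26:248--264, 2001.
\bibitem{combettes} P.~L. Combettes. Strong convergence of block-iterative outer approximation methods for convex optimization.
\emph{SIAM J. Control Optim.}, 38:538--565, 2000.
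\bibitem{halperin} I.~Halperin. The product of projection operators. \emph{Acta Sci. Math. (Szeged)}, 23:96--99, 1962.
\bibitem{halpern} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 73:957--961, 1967.
\bibitem{haugazeau} Y.~Haugazeau. \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}.
Thesis, Universit\'e de Paris, 1968.
\bibitem{km} E.~Kopeck\'a and V.~M\"uller. A product of three projections. \emph{Studia Math.}, 223:175--186, 2014.
\bibitem{kp} E.~Kopeck\'a and A.~Paszkiewicz. Strange products of projections. \emph{Israel J. Math.}, 219:271--286, 2017.
Statements are numbered as in arXiv:1508.05029.
\bibitem{kwapien} S.~Kwapie\'n and J.~Mycielski. On the Kaczmarz algorithm of approximation in infinite-dimensional spaces.
\emph{Studia Math.}, 148:75--86, 2001.
\bibitem{madariaga} J.~I. Madariaga. An abstract stochastic Haugazeau method for best approximation. arXiv:2603.00891, 2026.
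\bibitem{neumann} J.~von Neumann. On rings of operators. Reduction theory. \emph{Ann. of Math.}, 50:401--485, 1949.
\bibitem{oswald} P.~Oswald. On the convergence rate of SOR: a worst case estimate. \emph{Computing}, 52:245--255, 1994.
\bibitem{pasz} A.~Paszkiewicz. The Amemiya--Ando conjecture falls. arXiv:1203.3354, 2012.
\bibitem{petrova} G.~Petrova. Rescaled pure greedy algorithm for Hilbert and Banach spaces.
\emph{Appl. Comput. Harmon. Anal.}, 41:852--866, 2016.
\bibitem{rusu} C.~Rusu. Scaled coordinate descent for convex quadratic programs. arXiv:2611.34123, 2026.
\bibitem{sakai} M.~Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space.
\emph{Appl. Anal.}, 59:109--120, 1995.
\bibitem{temlyakov} V.~N. Temlyakov. Relaxation in greedy approximation. \emph{Constr. Approx.}, 28:1--25, 2008.
\bibitem{xu} J.~Xu. Iterative methods by space decomposition and subspace correction. \emph{SIAM Rev.}, 34:581--613, 1992.
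\bibitem{zhg} A.~Zverovich, M.~Hutchings and B.~Gauthier. Rescaling and unconstrained minimisation of convex quadratic maps.
arXiv:2504.17596, 2025.
\end{thebibliography}
\end{document}
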